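# A short proof of the rounding theorem for near-optimal solutions in unimodular linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a standard form linear program with a unimodular matrix, integer data and an optimal set of dimension $d$, and a feasible solution whose cost exceeds the optimal value by $\varepsilon<1$. Mizuno, Saigal and Orlin showed that all coordinates at distance less than $(1-\varepsilon)/(1+d)$ from an integer take their rounded values in one common optimal solution. We prove this theorem, with the same hypotheses and constant, by minimizing one affine function and counting dimensions. Their results on rounding a single coordinate and their primal-dual stopping criterion follow as well.

*Key words:* Linear programming, unimodular matrix, rounding, penalty function, stopping rule.

## 1. Introduction

This note concerns the linear program

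$$\text{Minimize } c^{\mathrm T}x \quad\text{subject to}\quad Ax=b,\quad x\ge 0,$$

in which $A$ is unimodular and all the data are integers. An interior point method yields feasible solutions that are nearly optimal, and to stop it one needs to know which coordinates can safely be rounded.

Mizuno, Saigal and Orlin [5] answered this question. Their Theorem 2 and Corollary 3 round one coordinate at a time. Their Theorem 4, which we take as the main theorem, rounds many coordinates simultaneously when the cost is less than one above the optimum. Their proofs expand the given solution as a convex combination of integral points and estimate the weights.

We give a proof that needs no such expansion. Add the rounding errors of some chosen coordinates to the optimality gap. If the sum is less than one at the given solution, then it is less than one at some integral feasible point, where it must be zero. Only $1+d$ errors need to enter the sum, where $d$ is the dimension of the optimal set, because each nonredundant equation imposed on that set lowers its dimension.

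The ingredients have precedents. Integrality of the vertices goes back to Hoffman and Kruskal [3]. Meyer [4] reduced separable convex integer programs with totally unimodular constraints to linear programs, and our minimization step is a simple instance of that principle. The dimension count is the usual proof of the Helly property for hyperplanes.

The closest method is that of Doerr [2], who used linear programs to bound the linear discrepancy of a totally unimodular matrix with $n$ columns by $1-1/(n+1)$. As we recall his argument, it also minimizes the total rounding error of a few nearly integral rows and reaches the others by linear dependence, so we claim no novelty for that scheme. The discrepancy problem has no cost function. What we add is to treat the optimality gap as one more error and to count dimensions inside the optimal set.

The only earlier proof of the full theorem that we know is the one in [5]. A related rounding result for unique minimum cost flows, by Daitch and Spielman [1, Lemma 3.14], also rests on estimating convex weights.

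Section 2 fixes the notation, Section 3 contains the proofs, and Section 4 compares them with the original ones.

## 2. Notation and definitions

Following the notation of [5], we write the primal and dual problems as

$$\text{(P)}\qquad \text{Minimize } c^{\mathrm T}x \quad\text{subject to } x\in G_x=\{x: Ax=b,\ x\ge0\},$$

$$\text{(D)}\qquad \text{Maximize } b^{\mathrm T}y \quad\text{subject to } (y,z)\in F_{yz}=\{(y,z): A^{\mathrm T}y+z=c,\ z\ge0\}.$$

Two assumptions are in force in every statement below.

**Assumption 1.** The data $A,b,c$ are integral, and the $m\times n$ matrix $A$ is unimodular: it has rank $m$, and each nonsingular $m\times m$ submatrix (basis matrix) has determinant $\pm1$.

**Assumption 2.** Both (P) and (D) are feasible.

These are the assumptions of [5], where the rank and integrality of $A$ are implicit in the use of basis matrices with integral inverses. By duality, (P) and (D) attain a common optimal value $v^*$. Their optimal sets are $S_x$ and $S_{yz}$. The projections of $F_{yz}$ and $S_{yz}$ on the $z$-coordinates are $F_z$ and $S_z$. The dimension of a set is that of its affine hull, with $\dim(\emptyset)=-1$.

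For $x^0\in G_x$ and $z^0\in F_z$, put

$$G_x(x^0)=\{x\in G_x:\ \lfloor x^0_j\rfloor\le x_j\le\lceil x^0_j\rceil \text{ for all } j\},$$

$$F_z(z^0)=\{z\in F_z:\ \lfloor z^0_j\rfloor\le z_j\le\lceil z^0_j\rceil \text{ for all } j\}.$$

These are polytopes containing $x^0$ and $z^0$, respectively.

## 3. The main results

Theorem 1 below takes the place of the weight estimate of [5]. Statements 2 to 5 are numbered like their counterparts in that paper. The main theorem, Theorem 4, uses only Theorem 1.

Like [5], we start from the standard fact that *the vertices of $G_x(x^0)$ are integral*. Indeed, let $u$ be a vertex and let $J=\{j:u_j\notin\mathbb Z\}$. No bound on a coordinate in $J$ is active at $u$, since all the bounds are integers. If $Ah=0$ for some $h\ne0$ supported on $J$, then $u\pm th\in G_x(x^0)$ for small $t>0$, which is impossible at a vertex. So the columns indexed by $J$ are independent and extend to a basis matrix $B$. Let $N$ consist of the remaining columns. Then $u_N$ is integral, and so is $u_B=B^{-1}(b-Nu_N)$.

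Taking $x^0$ optimal and minimizing $c^{\mathrm T}x$ over $G_x(x^0)$, we see that (P) has an integral optimal solution. In particular, *$v^*$ is an integer*.

**Theorem 1.** *Let $x^0\in G_x$, and let $E$ be a finite set of pairs $(j,k)$, each consisting of an index $j$ and an integer $k$. If*

$$(c^{\mathrm T}x^0-v^*)+\sum_{(j,k)\in E}|x^0_j-k|<1, \tag{1}$$

*then some integral $x^*\in S_x$ satisfies $x^*_j=k$ for all $(j,k)\in E$.*

**Proof.** Put

$$f(x)=(c^{\mathrm T}x-v^*)+\sum_{(j,k)\in E}|x_j-k|.$$

No integer lies strictly between $\lfloor x_j^0\rfloor$ and $\lceil x_j^0\rceil$, so $f$ is affine on $G_x(x^0)$. Hence this polytope has a vertex $x^*$ with $f(x^*)\le f(x^0)<1$. Every term of $f(x^*)$ is a nonnegative integer, so every term is zero. □

The results on one coordinate are the case $|E|=1$.

**Theorem 2.** *Let $x^0\in G_x$ and $v'\le v^*$, and fix an index $j$. In each of the following cases some $x^*\in S_x$ has $x_j^*=k$:*

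(a) *$k=x^0_j$ is an integer and $c^{\mathrm T}x^0-v'<1$;*

(b) *$k=\lceil x^0_j\rceil$ and $c^{\mathrm T}x^0-v'<x^0_j-\lfloor x^0_j\rfloor$;*

(c) *$k=\lfloor x^0_j\rfloor$ and $c^{\mathrm T}x^0-v'<\lceil x^0_j\rceil-x^0_j$.*

**Proof.** Since $c^{\mathrm T}x^0-v'\ge0$, in (b) and (c) the number $x_j^0$ is not an integer, and its distances to its floor and ceiling add up to one. Thus $c^{\mathrm T}x^0-v'+|x_j^0-k|<1$ in all three cases. This gives (1) for $E=\{(j,k)\}$. □

**Corollary 3.** *Let $x^0\in G_x$ and $(y^0,z^0)\in F_{yz}$ satisfy $(x^0)^{\mathrm T}z^0<\frac12$. For each $j$ and each integer $k$ nearest to $x_j^0$, some $x^*\in S_x$ has $x_j^*=k$. If the optimal solution of* (P) *is unique, it is therefore obtained by rounding each coordinate of $x^0$ to the nearest integer.*

**Proof.** We have $c^{\mathrm T}x^0-v^*\le c^{\mathrm T}x^0-b^{\mathrm T}y^0=(x^0)^{\mathrm T}z^0<\frac12$ and $|x_j^0-k|\le\frac12$. So (1) holds for $E=\{(j,k)\}$. □

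We come to the main theorem.

**Theorem 4.** *Let $x^0\in G_x$ satisfy $c^{\mathrm T}x^0-v^*<1$, and put*

$$\delta_x=\frac{1-(c^{\mathrm T}x^0-v^*)}{1+\dim(S_x)}. \tag{2}$$

*There is an integral $x^*\in S_x$ such that $x_j^*=k$ for every index $j$ and integer $k$ with $|x_j^0-k|<\delta_x$. In particular,*

$$x_j^*=\begin{cases}\lfloor x_j^0\rfloor&\text{whenever } x_j^0-\lfloor x_j^0\rfloor<\delta_x,\\[2pt] \lceil x_j^0\rceil&\text{whenever } \lceil x_j^0\rceil-x_j^0<\delta_x.\end{cases}$$

**Proof.** Start with $S=S_x$ and go through the finitely many pairs $(j,k)$ with $|x_j^0-k|<\delta_x$. If $x_j=k$ already holds throughout $S$, skip the pair. Otherwise keep it, and replace $S$ by $S\cap\{x:x_j=k\}$. All the equations, kept or skipped, hold throughout the final set $S$.

Each kept pair lowers $\dim(S)$, which cannot fall below $-1$. So at most $1+\dim(S_x)$ pairs are kept, and by (2) they satisfy (1). Theorem 1 gives an integral $x^*\in S_x$ satisfying the kept equations, that is, an integral point of the final set $S$. □

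The stopping criterion of [5] needs the same theorem for (D), so we check that the argument carries over. Fix an integral $\bar x\in S_x$. For $(y,z)\in F_{yz}$ we have

$$v^*-b^{\mathrm T}y=\bar x^{\mathrm T}z.$$

Thus the dual gap is a linear function of $z$ with integer coefficients. It is nonnegative on $F_z$, and its zero set in $F_z$ is $S_z$.

Next, let $w=c-A^{\mathrm T}y$ be a vertex of $F_z(z^0)$. The columns of $A$ with $w_j\in\mathbb Z$ span $\mathbb R^m$. Otherwise some $h\ne0$ would be orthogonal to them, and $w\pm tA^{\mathrm T}h$ would be two distinct points of $F_z(z^0)$ for small $t>0$. These columns therefore contain a basis matrix $B$. So $y=(B^{\mathrm T})^{-1}(c_B-w_B)$ is integral, and so is $w$.

The proofs of Theorems 1 and 4 now apply with $F_z(z^0)$, $S_z$ and $\bar x^{\mathrm T}z$ in place of $G_x(x^0)$, $S_x$ and $c^{\mathrm T}x-v^*$. Hence, if $(y^0,z^0)\in F_{yz}$ and $v^*-b^{\mathrm T}y^0<1$, some $z^*\in S_z$ has $z_j^*=k$ for every index $j$ and integer $k$ with

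$$|z_j^0-k|<\delta_z,\qquad\text{where}\quad \delta_z=\frac{1-(v^*-b^{\mathrm T}y^0)}{1+\dim(S_z)}. \tag{3}$$

**Corollary 5.** *Let $x^0\in G_x$ and $(y^0,z^0)\in F_{yz}$ satisfy $\lfloor c^{\mathrm T}x^0\rfloor=\lceil b^{\mathrm T}y^0\rceil$ and $x_j^0z_j^0<\delta_x\delta_z$ for all $j$. Put $K=\{j:x_j^0<\delta_x\}$. Then*

$$\{u:\ Au=b,\ u\ge0,\ u_j=0\text{ for all } j\in K\} \tag{4}$$

*is a nonempty subset of $S_x$.*

**Proof.** The integer $v^*$ lies between $b^{\mathrm T}y^0$ and $c^{\mathrm T}x^0$, so $v^*=\lfloor c^{\mathrm T}x^0\rfloor=\lceil b^{\mathrm T}y^0\rceil$ and both gaps are less than one. Theorem 4, with $k=0$, shows that the set (4) is nonempty.

For $j\notin K$ we have $x_j^0\ge\delta_x>0$, and hence $z_j^0<\delta_z$. By (3), some $z^*\in S_z$ vanishes outside $K$. Every $u$ in (4) then has $c^{\mathrm T}u-v^*=u^{\mathrm T}z^*=0$. □

## 4. Concluding remarks

Both proofs of Theorem 4 begin with the integrality of the vertices of $G_x(x^0)$. From there, the proof in [5] takes five steps:

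1. It expands $x^0$ as a convex combination of vertices.
2. It bounds the total weight of the nonoptimal vertices.
3. It reduces the number of optimal vertices to $1+\dim(S_x)$, a step made there without loss of generality and justified by Carathéodory's theorem.
4. It selects an optimal vertex of large weight.
5. It bounds the coordinates of that vertex from both sides in terms of the weight.

The present proof uses none of these steps. It needs two facts: an affine function on a polytope is minimized at a vertex, and a nonredundant equation lowers dimension. Its only numerical estimate is a sum of at most $1+\dim(S_x)$ numbers, each less than $\delta_x$.

The proof also shows that the errors need not share a common bound. The conclusion of Theorem 1 holds for a finite set $E$ as soon as (1) holds for each subset of $E$ with at most $1+\dim(S_x)$ elements, since the kept pairs form such a subset.

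The threshold (2) cannot be improved in general. Minimize $x_{d+2}$ subject to $x_1+\dots+x_{d+2}=1$ and $x\ge0$, so that $\dim(S_x)=d$. For $0<\varepsilon<1$, take $x^0_{d+2}=\varepsilon$ and $x_j^0=(1-\varepsilon)/(1+d)$ for $j\le d+1$. The first $d+1$ coordinates are at distance exactly $\delta_x$ from zero, but they do not all vanish in any optimal solution.

## References

[1] S.I. Daitch and D.A. Spielman, "Faster lossy generalized flow via interior point algorithms," arXiv:0803.0988 (2008).

[2] B. Doerr, "Linear discrepancy of totally unimodular matrices," *Combinatorica* 24 (2004) 117-125.

[3] A.J. Hoffman and J.B. Kruskal, "Integral boundary points of convex polyhedra," in: H.W. Kuhn and A.W. Tucker, eds., *Linear Inequalities and Related Systems* (Princeton University Press, Princeton, NJ, 1956) pp. 223-246.

[4] R.R. Meyer, "A class of nonlinear integer programs solvable by a single linear program," Technical Report 267, Department of Computer Sciences, University of Wisconsin-Madison (1976).

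[5] S. Mizuno, R. Saigal and J.B. Orlin, "Determination of optimal vertices from feasible solutions in unimodular linear programming," *Mathematical Programming* 59 (1993) 23-31.
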